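# Sublogarithmic Regret of Adaptive Allocation Rules under Antipersistent Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Pi_1,\dots,\Pi_k$ be normal populations with unknown means $\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^k$. At stage $n$ we choose a population $\varphi_n$ and observe

$$x_n=\theta_{\varphi_n}+\xi_n. \tag{1.1}$$

The errors are attached to the stages, not to the populations. They form a stationary Gaussian sequence with mean zero, positive variance and spectral density $f$, normalized so that $E\xi_s\xi_t=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(s-t)\lambda}f(\lambda)\,d\lambda$. An *allocation rule* chooses $\varphi_n$ from the earlier observations and, possibly, a random variable independent of the errors.

Put $\Delta_j=\max_i\theta_i-\theta_j$, and let $T_n(j)$ count the observations from $\Pi_j$ in the first $n$ stages. The regret is

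$$R_n(\theta)=n\max_i\theta_i-E(x_1+\dots+x_n)={\sum}'\Delta_j\,ET_n(j), \tag{1.2}$$

where $\sum'$ runs over the *inferior* populations, those with $\Delta_j>0$. A rule is *uniformly good* for $f$ if $R_n(\theta)=o(n^a)$ for all $\theta$ and all $a>0$.

For independent errors, $f\equiv\sigma^2$, Lai and Robbins [9, Theorem 1 and Example 1] showed that the best regret of a uniformly good rule is

$$R_n(\theta)\sim{\sum}'(2\sigma^2/\Delta_j)\log n. \tag{1.3}$$

Their rule spends nearly all its observations on a leading population, whose mean it then knows far more accurately than it needs to. If the errors are correlated, this surplus also carries information about the errors at the few stages given to other populations. How far below (1.3) can the regret then be pushed?

We answer this exactly for *antipersistent* errors, by which we mean that for some $d>0$ and $\sigma>0$,

$$f(\lambda)=\sigma^2|1-e^{i\lambda}|^{2d}g(\lambda),\qquad 0<\inf g\le\sup g<\infty,\qquad g(\lambda)=1+O(\lambda^2). \tag{1.4}$$

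This class contains the fractional differences of order $d$ of all stationary invertible Gaussian ARMA processes (cf. [6]). We also find the smallest regret possible for any spectral density under which $\xi_n$ is not determined by its past.

Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most 1. For $0<d<1/2$ and $x>0$, define

$$p=1+2d,\qquad \kappa=\frac1{\Gamma(2+2d)\cos\pi d},\qquad \beta=\min_{y>0}\frac{py}{\log(1+y^p)},$$

$$C_d(\theta)={\sum}'\Delta_j\Big(\frac{2\sigma^2}{\kappa\Delta_j^2}\Big)^{1/p},\qquad \Lambda(x)=\min_{m=1,2,\dots}\frac m{\log(1+xm^2)}.$$

Both minima are attained, and $\beta>1$ because $\log(1+y^p)\le p\log(1+y)<py$.

**Theorem 1.** *Assume (1.4). Every uniformly good rule satisfies the following bounds at every $\theta$ whose coordinates are not all equal.*

(i) *If $0<d<1/2$, then*

$$\limsup_{n\to\infty}R_n(\theta)/(\log n)^{1/p}\ge\beta\,C_d(\theta), \tag{1.5}$$

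$$\liminf_{n\to\infty}R_n(\theta)/(\log n)^{1/p}\ge C_d(\theta). \tag{1.6}$$

(ii) *If $d=1/2$, then*

$$\liminf_{n\to\infty}\frac{R_n(\theta)}{\log\log n}\ge{\sum}'\Delta_j\,\Lambda\Big(\frac{\Delta_j^2}{2\pi\sigma^2}\Big). \tag{1.7}$$

(iii) *If $d>1/2$, then*

$$R_n(\theta)\ge\Big({\sum}'\Delta_j\Big)\log^*n-O(1). \tag{1.8}$$

*For each of these four bounds there is a uniformly good rule, depending only on $k$, $d$ and $\sigma$, that attains it at every such $\theta$. The rule for (1.5) is randomized. For (1.7) the ratio converges, and for (1.8) equality holds up to $O(1)$.*

Recall that $\xi_n$ is not determined by its infinite past exactly when $\int\log f>-\infty$ (cf. [5]).

**Theorem 2.** *For every spectral density with $\int\log f>-\infty$, every uniformly good rule and every $\theta$,*

$$R_n(\theta)\ge\tfrac12\Big({\sum}'\Delta_j\Big)\log^*n-O(1). \tag{1.9}$$

*For $f(\lambda)=\exp(-|\lambda|^{-1/2})$, one rule attains (1.9) up to $O(1)$ at every $\theta$.*

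The $O(1)$ terms may depend on $\theta$, $f$ and the rule.

Theorem 1 shows that the lower bound of [9] does not survive even very weak dependence. Let $e_n$ be independent standard normal variables and $\xi_n=e_n-e_{n-1}$. Errors two or more stages apart are independent, yet the optimal regret is $(\sum'\Delta_j)\log^*n+O(1)$. The same holds for $f=|1-e^{i\lambda}|^2/|1-\rho e^{i\lambda}|^2$ with $0<\rho<1$. Its correlations $-(1-\rho)\rho^{u-1}/2$, $u\ge1$, are uniformly small when $\rho$ is near 1. The zero of the spectrum is essential: if $\inf f>0$, Theorem 3 below still forces regret of order at least $\log n$.

In case (i) another feature of [9] is lost. There, one rule meets the lower bound along all horizons. Here (1.6) can be met along a sequence of horizons, but no rule meets it along all of them, and the exact price is the factor $\beta$. As $d\downarrow0$, both $\beta$ and $\kappa$ tend to 1, and the constants tend to that of (1.3).

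Graves and Lai [4] extended (1.3) to controlled Markov chains, again on the scale $\log n$. Regret of smaller order is known when the parameter set is restricted [2, 10]. Our parameter set is all of $\mathbb R^k$, and the laws of any finite sample under different $\theta$ are mutually absolutely continuous. For dependent errors, Abélès, Clerico, Flynn and Neu [1] give upper bounds that grow with the mixing time. Trella et al. [12] use past rewards to predict a common autoregressive state, and Zierahn et al. [13] identify the best population under common adversarial shifts. We know of no earlier determination of the rates or constants in Theorems 1 and 2.

Several ideas are borrowed. The change of measure and the comparison of each population with a leader come from [9]. Stating the lower bound in terms of information, rather than sample size, follows [4, 11]. That a zero of $f$ permits accurate interpolation goes back to Kolmogorov [8], and related linear statistics of small variance underlie the rigidity theorems of Ghosh and Peres [3]. Geometric schedules with a random phase are familiar from search problems [7].

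Section 2 proves the lower bounds. Section 3 gives a general construction in which inferior populations are sampled in blocks, and Section 4 exhibits rules attaining each bound.

Throughout, $z=e^{i\lambda}$ on the unit circle and $\|F\|^2=(2\pi)^{-1}\int|F|^2d\lambda$. The letter $C$ denotes nonrandom constants that may change from line to line. Under (1.4) we rescale the observations so that $\sigma=1$.

## 2. Lower Bounds for the Information and the Sample Size from an Inferior Population

Fix an inferior population $\Pi_j$. Write $\Delta=\Delta_j$, $T_n=T_n(j)$ and $A_n=\{t\le n:\varphi_t=j\}$. The covariance matrix $\Sigma_n$ of $(\xi_1,\dots,\xi_n)$ is positive definite, and we define

$$V_n=1_{A_n}^{\top}\Sigma_n^{-1}1_{A_n}=\max_{h\in\mathbb R^n\setminus\{0\}}\frac{\big(\sum_{t\in A_n}h_t\big)^2}{h^\top\Sigma_nh}. \tag{2.1}$$

The second expression shows that $V_n$ is nondecreasing in $n$ and that $V_n\le T_n/\inf f$.

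**Theorem 3.** *Let $f$ be any spectral density, let the rule be uniformly good, and let $0<\epsilon<1$. Define*

$$N=\sup\{n\ge1:V_n<2(1-\epsilon)\Delta^{-2}\log(n+1)\}\qquad(\sup\varnothing=0).$$

*Then $P_\theta\{N\ge n\}=O(n^{-c})$ for some $c>0$.*

*Proof.* Given the randomization, $\varphi_t$ is a function of $x_1,\dots,x_{t-1}$. The density of $(x_1,\dots,x_n)$ is therefore the $N(0,\Sigma_n)$ density evaluated at $(x_t-\theta_{\varphi_t})_{t\le n}$. If any real $\delta$ is added to $\theta_j$, the likelihood ratio of the new law $P^\delta$ to $P_\theta$ is

$$\exp(\delta Y_n-\delta^2V_n/2),\qquad Y_n=1_{A_n}^\top\Sigma_n^{-1}(x_t-\theta_{\varphi_t})_{t\le n}. \tag{2.2}$$

Let $v=2(1-\epsilon)\Delta^{-2}\log n$. Choose $\delta>\Delta$ and $\eta>0$ with $\delta^2v/2=(1-2\eta)\log n$, and put $y=(\eta/\delta)\log n$. The ratio (2.2), with $-y/v$ in place of $\delta$, has mean 1. Hence

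$$P_\theta\{V_n\le v,\ Y_n<-y\}\le e^{-y^2/(2v)},$$

which is a negative power of $n$.

On $\{V_n\le v,\ Y_n\ge-y\}$ the ratio (2.2) is at least $n^{\eta-1}$. Under $P^\delta$ the population $\Pi_j$ is the unique best, so uniform goodness and Markov's inequality give

$$P_\theta\{V_n\le v,\ Y_n\ge-y,\ T_n\le n/2\}\le n^{1-\eta}P^\delta\{T_n\le n/2\}\le n^{-\eta+o(1)}.$$

Uniform goodness at $\theta$ gives $P_\theta\{T_n>n/2\}\le n^{-1+o(1)}$. Thus $P_\theta\{V_n\le v\}=O(n^{-c})$ for some $c>0$. Apply this with $\epsilon/2$ at $n=2^i$, use the monotonicity of $V_n$, and sum over $i$. ∎

The next lemma shows that observations made by stage $t$ yield a limited amount of information, however long other populations are observed afterwards.

**Lemma 1.** *Let $\Psi$ be a power series with real, square summable coefficients and no zeros in $|z|<1$. Suppose that $|\Psi(e^{i\lambda})|^2\le f(\lambda)$ a.e., and write $1/\Psi(z)=\sum_{i\ge0}\alpha_iz^i$. Then*

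$$V_n\le\sum_{u\ge1}\Big(\sum_{t\in A_n,\ t\ge u}\alpha_{t-u}\Big)^2. \tag{2.3}$$

*Proof.* For $h(z)=\sum_{t=1}^nh_tz^t$, write $\Psi(z)h(z)=\sum_{u\ge1}y_uz^u$. Then $\sum y_u^2=\|\Psi h\|^2\le h^\top\Sigma_nh$ and $h_t=\sum_{u=1}^t\alpha_{t-u}y_u$. Sum the last identity over $t\in A_n$ and apply the Cauchy–Schwarz inequality in (2.1). ∎

Under (1.4) we may take

$$\Psi(z)=\frac{(1-z)^d}{1+\gamma(1-z)},\qquad \frac1{\Psi(z)}=(1-z)^{-d}+\gamma(1-z)^{1-d}, \tag{2.4}$$

with $\gamma>0$ large. Indeed, on the circle $1/g\le1+C|1-z|^2$, while $|1+\gamma(1-z)|^2=1+(\gamma+\gamma^2)|1-z|^2$. We write

$$(1-z)^{-d}=\sum_{i\ge0}a_iz^i,\qquad a_i=\frac{\Gamma(i+d)}{\Gamma(d)\,i!}=\frac{i^{d-1}}{\Gamma(d)}\big(1+O(1/i)\big).$$

For $d<1$, the $a_i$ decrease from $a_0=1$ to zero.

We also need a fact about iteration. Put $\exp_1(y)=e^y$ and $\exp_2(y)=e^{e^y}$. Let $F(y)=\lceil\exp_s(y^a)\rceil$, where $s\in\{1,2\}$ and $a>0$. Then its iterates satisfy

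$$\log^*F^{(i)}(y)=si+\log^*y+O(1), \tag{2.5}$$

uniformly in $i\ge0$ and in all sufficiently large $y$. To see this, take $0<u<a<v$. For large $y$ we have $F(y)^u\ge\exp_s(y^u)$ and $F(y)^v\le\exp_s(y^v)$. Both inequalities can be iterated, and raising a number to a fixed positive power changes its $\log^*$ by a bounded amount.

*Proof of (1.8) and (1.9).* If $A_n\subset[1,t]$, then (2.3) gives $V_n\le t\big(\sum_{i<t}|\alpha_i|\big)^2$. Under (1.4) this is $O(t^{1+2d})$ by (2.4), and we take $(s,a)=(1,2+2d)$.

If only $\int\log f>-\infty$ is assumed, Szegő's factorization theorem [5] supplies a $\Psi$ as in Lemma 1 with $|\Psi|^2=f$. Since $1/\Psi$ is analytic in the unit disc, the bound on $V_n$ is $e^{o(t)}$, and we take $(s,a)=(2,1)$.

In both cases there is a constant $t_0$ such that $\Delta^2V_n\le\log F(t)$ whenever $t\ge t_0$ and $A_n\subset[1,t]$.

Define $N$ as in Theorem 3 with $\epsilon=1/2$, and let $t\ge y=\max(N+1,t_0)$ be an integer. Then $\Pi_j$ must be sampled in $(t,F(t)]$, since otherwise $n=F(t)$ would satisfy $\log(n+1)\le\Delta^2V_n\le\log n$. Consequently $T_n\ge i$ whenever $F^{(i)}(y)\le n$. By (2.5),

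$$T_n\ge(\log^*n-\log^*y)/s-C.$$

Theorem 3 gives $E\log^*y<\infty$, and both bounds follow from (1.2). ∎

For the rest of this section let $d\le1/2$. Define the symmetric kernel

$$K(s,t)=\sum_{i=0}^{s-1}a_ia_{i+t-s}\qquad(1\le s\le t).$$

The absolute values of the coefficients of $(1-z)^{1-d}$ sum to 2. Hence (2.3) and (2.4) give

$$V_n^{1/2}\le\Big(\sum_{s,t\in A_n}K(s,t)\Big)^{1/2}+2\gamma T_n^{1/2}.$$

By Theorem 3, for every $c>\Delta^2/2$ there are therefore a constant $C$ and an a.s. finite random variable $Y$ such that

$$\log(n+1)\le Y+c\sum_{s,t\in A_n}K(s,t)+CT_n\qquad\text{for all }n\ge0. \tag{2.6}$$

In the next two proofs we fix a sample path and cut $A_n$ into successive groups. Their sizes are $m_1,\dots,m_q$, their first elements are $\tau_1<\dots<\tau_q$, and $\tau_{q+1}=n+1$. We apply (2.6) at the stages $\tau_{i+1}-1$, $0\le i\le q$.

*Proof of (1.7).* Let $d=1/2$ and $\ell=\log\log n$. It is enough to consider those $n$ for which $T_n\le\ell^2$. Cut $A_n$ between consecutive elements $s<t$ whenever $t\ge2s$.

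If $s<t$ lie in different groups, then $K(s,t)\le a_s\sum_{i<s}a_i\le C$. If $s\le t$ both lie in group $i$, then $s\le2^{T_n}\tau_i$, and so

$$K(s,t)\le\sum_{u<s}a_u^2\le\pi^{-1}\log\tau_i+CT_n.$$

Define

$$S_i=\ell^7+\frac c\pi\sum_{l\le i}m_l^2\log\tau_l.$$

For large $n$ we have $Y+CT_n^3\le\ell^7$, so (2.6) gives $\log\tau_{i+1}\le S_i$ for $0\le i\le q$. It follows that $S_i\le S_{i-1}(1+cm_i^2/\pi)$ and $S_q\ge\log n$. Taking logarithms,

$$\ell-7\log\ell\le\sum_{i=1}^q\log(1+cm_i^2/\pi)\le T_n/\Lambda(c/\pi).$$

Thus $\liminf T_n/\log\log n\ge\Lambda(c/\pi)$ a.s. The function $\Lambda$ is continuous, because $\Lambda(x)/u\le\Lambda(ux)\le\Lambda(x)$ for $u\ge1$. Let $c\downarrow\Delta^2/2$ and apply Fatou's lemma. ∎

*Proof of (1.5) and (1.6).* Let $d<1/2$. Then $K(s,t)\le\bar K(|s-t|)$, where $\bar K(u)=\sum_{i\ge0}a_ia_{i+u}$ is decreasing. By [6],

$$\bar K(u)=\frac{\Gamma(1-2d)\,\Gamma(u+d)}{\Gamma(d)\Gamma(1-d)\,\Gamma(u+1-d)}\sim\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}\,u^{2d-1}.$$

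Summation and the reflection formula for $\Gamma$ yield

$$Q(m):=\sum_{s,t=1}^m\bar K(|s-t|)\sim\kappa m^p. \tag{2.7}$$

Since $\bar K$ decreases, $\sum_{s,t\in A}K(s,t)\le Q(m)$ for every set $A$ of $m$ stages. Put $\tilde Q(m)=cQ(m)+Cm$, with $C$ as in (2.6). Then $\tilde Q(m)\sim c\kappa m^p$ and $\log(n+1)\le Y+\tilde Q(T_n)$. Letting $c\downarrow\Delta^2/2$ and applying Fatou's lemma proves (1.6).

For (1.5) we average over horizons. Put

$$I(X)=\int_1^XT_{\lfloor e^x\rfloor}\,x^{-1-1/p}\,dx.$$

We claim that

$$\liminf_{X\to\infty}I(X)/\log X\ge\beta\big(2/(\kappa\Delta^2)\big)^{1/p}\quad\text{a.s.} \tag{2.8}$$

Let $X$ be large, $\ell=\log X$ and $n=\lfloor e^X\rfloor$. Since $\log(X\ell)\sim\ell$, it suffices to bound $I(X\ell)/\ell$ from below. If $T_n>X$, the integral over $[X,2X]$ is already at least $X^{1-1/p}/C$, which is more than we need. So suppose that $T_n\le X$.

Cut $A_n$ at every gap longer than $X^{2/(1-2d)}$. Pairs from different groups contribute at most $CT_n^2X^{-2}\le C$ to the double sum in (2.6), and each group has diameter at most $X^C$. Define

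$$S_i=\ell^2+\sum_{l\le i}\tilde Q(m_l).$$

By (2.6), $\log\tau_{i+1}\le S_i-\ell^2+Y+C$. For large $X$ it follows that $S_q\ge X$. It also follows that every element $t$ of group $i$ satisfies $\log t\le\log\tau_i+C\ell\le S_{i-1}$.

Let $q'$ be the first index with $S_{q'}\ge X$. For $i\le q'$ we have $S_{i-1}<X$, and all of group $i$ is counted in $T_{\lfloor e^x\rfloor}$ when $x\ge S_{i-1}$. Therefore

$$I(X\ell)\ge(1-\ell^{-1/p})\sum_{i\le q'}p\,m_iS_{i-1}^{-1/p}. \tag{2.9}$$

Fix $c'>c$. For all sufficiently large $S$ and all $m\ge1$,

$$p\,mS^{-1/p}\ge\beta(c'\kappa)^{-1/p}\log\big(1+\tilde Q(m)/S\big). \tag{2.10}$$

Indeed, $\tilde Q(m)\le c'\kappa m^p$ for all but finitely many $m$, and then (2.10) follows from the definition of $\beta$ with $y=m(c'\kappa/S)^{1/p}$. For the remaining $m$, the right side is $O(1/S)=o(S^{-1/p})$.

Insert (2.10) in (2.9). The logarithms telescope to $\log(S_{q'}/S_0)\ge\ell-2\log\ell$. Letting $c$ and $c'$ decrease to $\Delta^2/2$ proves (2.8).

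Fatou's lemma and summation over the inferior populations now give

$$\liminf_{X\to\infty}\frac1{\log X}\int_1^X\frac{R_{\lfloor e^x\rfloor}(\theta)}{x^{1/p}}\,\frac{dx}x\ge\beta\,C_d(\theta),$$

which implies (1.5). ∎

## 3. Construction of Allocation Rules from Blocks of Observations

In this section (1.4) holds with $0<d\le1/2$. The preceding proofs indicate how an efficient rule must behave. The information in $m$ consecutive observations grows faster than $m$, so an inferior population should be sampled in blocks. A block that is too long, however, buys information well before it is needed. We give a rule in which the block lengths are left to a *schedule*, and we show that the rule costs essentially no more than its scheduled blocks.

Define

$$L_r=e^{\sqrt r},\qquad N_r=\lceil e^{L_r}\rceil,\qquad \epsilon_r=r^{-1/4},\qquad b_r=(1+\epsilon_r)L_r,\qquad M_r=\lceil b_r^2\rceil.$$

*Epoch* $r$ consists of the stages $N_r<n\le N_{r+1}$, and in it $\log n\sim b_r$. The epochs start at an index $r_0$, depending only on $k$ and $d$. We take $r_0$ so large that $b_{r-1}<b_r$, $4r^3b_r\le M_r\le N_r$ and $N_{r+1}\ge(10k+1)N_r$ for all $r\ge r_0$.

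Epoch $r$ begins with $2k$ *slots*, two for each population, each of length $5H$ with $H=N_r$. At all times one population is the *leader*. It is $\Pi_1$ initially, and it is sampled unless we say otherwise.

Label the stages of a slot $-H,\dots,4H-1$. A *probe* of $\Pi_j$ of size $m\le M_r$ samples $\Pi_j$ at $0,\dots,m-1$ and the leader $\Pi_l$ in the rest of the slot. Put

$$J_m(z)=\sum_{i<m}z^i,\qquad P(z)=\sum_{i<H}a_iz^i,\qquad w_r(m)=\|J_mP\|^2,$$

and note that $w_r(m)\ge m$. Define weights on the slot by

$$h(z)=\sum_th_tz^t=J_m(z)P(z)P(1/z)-mP(1)^2z^{2H}\big(J_H(z)/H\big)^2. \tag{3.1}$$

Then $\sum_th_t=h(1)=0$ and $\sum_{t=0}^{m-1}h_t=w_r(m)$. We call $w_r(m)$ the *weight* of the probe. Its *output* is

$$\sum_th_tx_t=(\theta_j-\theta_l)\,w_r(m)+\sum_th_t\xi_t. \tag{3.2}$$

In epoch $r$, consider the probes of $\Pi_j$ against the current leader that have been made so far in the epochs $s$ with $r/2<s\le r$. Let $Z$ be the sum of their outputs and $W$ the sum of their weights. The comparison is *settled* if

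$$W\ge r^3\quad\text{and}\quad Z^2\ge2b_rW. \tag{3.3}$$

Each population carries a *credit* $B$, initially in $[b_{r_0-1},r_0b_{r_0-1}]$. It also carries an estimate $\hat\Delta_r$. This is the value of $|Z/W|$ at the end of its turn in epoch $r-1$, truncated to $[1/r,r]$. If it was not compared with a leader in that epoch, we set $\hat\Delta_r=1$.

A *schedule* assigns to each $r\ge r_0$, $B\in[b_{r-1},b_r)$ and $\hat\Delta_r\in[1/r,r]$ a size $m$ and a new credit $B'$ such that

$$1\le m\le M_r,\qquad b_r\le B'\le r^3b_r,\qquad B'-B\le\frac{\hat\Delta_r^2\,w_r(m)}{2(1+\epsilon_r)}. \tag{3.4}$$

The rule $\varphi^*$ gives turns to $j=1,\dots,k$ in each epoch $r$. A turn has three steps.

1. If the credit of $\Pi_j$ is below $b_r$, use its first slot for a probe of the scheduled size $m$, and replace the credit by $B'$.
2. If the comparison is not now settled, use its second slot for a probe of size $M_r$.
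3. If the comparison is now settled and $Z>0$, make $\Pi_j$ the leader.

If $\Pi_j$ is itself the leader, its credit is updated as in step 1 and nothing else is done. After epoch $r$, every credit lies in $[b_r,r^3b_r]$.

**Theorem 4.** *Assume (1.4) with $0<d\le1/2$, and let the schedule satisfy (3.4). For an inferior population $\Pi_j$, let $m_s$ be the size scheduled in epoch $s$, with $m_s=0$ if there is none. Then under $\varphi^*$, for $n$ in epoch $r$,*

$$ET_n(j)\le O(1)+\sum_{s=r_0}^rE\big[m_s;\ |\hat\Delta_s/\Delta_j-1|\le2s^{-1/2}\big]. \tag{3.5}$$

*Proof.* A *list* for epoch $r$ is a set of slots from the epochs $s\in(r/2,r]$, each with an admissible probe size, whose weights have sum $W\ge r^3$. The *error* of the list is the sum over its slots of the terms $\sum h_t\xi_t$ in (3.2). It does not depend on the choices made by the rule.

Let $\mathcal G_r$ be the event that every list has absolute error less than $(2b_rW)^{1/2}$. Let $\mathcal E_r\subset\mathcal G_r$ be the event that every list has absolute error at most $(b_rW/r)^{1/2}$. Lemma 2 below shows that for large $r$,

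$$P(\mathcal G_r^c)\le e^{-r}/N_{r+2},\qquad P(\mathcal E_r^c)\le e^{-r}. \tag{3.6}$$

Consider any comparison in epoch $r$, and let $\delta$ be the mean of the challenger minus that of the leader. On $\mathcal G_r$ we have $|Z-\delta W|<(2b_rW)^{1/2}$ whenever $W\ge r^3$. A settled comparison therefore has $\delta\ne0$, and $Z$ has the sign of $\delta$.

Conversely, on $\mathcal G_r$ with $r$ large, every comparison with $\delta\ne0$ is settled after step 2. This is because a second probe makes $W\ge b_r^2\ge8b_r/\delta^2$.

Hence, for large $r$, the leader at the end of epoch $r$ is a best population on $\mathcal G_r$. On $\mathcal G_{r-1}\cap\mathcal G_r$, a single best population leads throughout epoch $r$.

Now work on $\Omega_r=\bigcap_{r/4\le s\le r}\mathcal E_s$ with $r$ large, and write $\Delta=\Delta_j$. The same best population leads in all epochs $s$ with $r/2-1\le s\le r$. In each of them, the turn of $\Pi_j$ ends with

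$$Z^2\ge2b_sW,\qquad|Z+\Delta W|\le(b_sW/s)^{1/2}.$$

These inequalities give $\Delta W\ge(b_sW)^{1/2}$, and hence $|Z/W+\Delta|\le\Delta s^{-1/2}$. Consequently

$$|\hat\Delta_s/\Delta-1|\le2s^{-1/2}\qquad(r/2<s\le r). \tag{3.7}$$

Sum the last inequality of (3.4) over the scheduled probes of $\Pi_j$ in these epochs. By (3.7), after step 1 of epoch $r$,

$$\Delta^2W\ge2(1+\epsilon_r)(1-Cr^{-1/2})\big(b_r-r^3b_{\lfloor r/2\rfloor}\big)\ge(2+\epsilon_r)b_r.$$

In particular $W\ge r^3$, and

$$|Z|\ge(b_rW)^{1/2}\big\{(2+\epsilon_r)^{1/2}-r^{-1/2}\big\}\ge(2b_rW)^{1/2}.$$

So on $\Omega_r$ no second probe of $\Pi_j$ is made in epoch $r$.

For large $r$, the number of observations from $\Pi_j$ in epoch $r$ is thus at most

$$m_r\,1_{\Omega_r}+2M_r\,1_{\Omega_r^c}+N_{r+1}\,1_{\mathcal G_{r-1}^c\cup\mathcal G_r^c}.$$

By (3.6), and since $M_r=e^{O(\sqrt r)}$, the last two terms have summable expectations. Together with (3.7), this proves (3.5). ∎

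**Lemma 2.** *Assume (1.4) with $0<d\le1/2$.*

(i) *As $r\to\infty$, uniformly in $1\le m\le M_r$,*

$$w_r(m)^{1/2}-Q(m)^{1/2}\to0\quad(d<1/2),\qquad w_r(m)\sim m^2L_r/\pi\quad(d=1/2).$$

(ii) *For large $r$, the error of every list has variance at most $(1+1/r)W$.*

(iii) *The bounds (3.6) hold for large $r$.*

*Proof.* (i) For $d<1/2$ we have $Q(m)=\|J_m(1-z)^{-d}\|^2$. The difference in question is therefore at most $m\big(\sum_{i\ge H}a_i^2\big)^{1/2}\le CM_rN_r^{d-1/2}$ in absolute value.

For $d=1/2$, the coefficient of $z^t$ in $J_mP$ is at least $ma_t$ when $m\le t<H$. Thus

$$m^2\sum_{m\le t<H}a_t^2\le w_r(m)\le m^2\sum_{t<H}a_t^2.$$

Since $a_t^2\sim1/(\pi t)$ and $\log M_r=o(L_r)$, the claim follows.

(ii) Consider first a single probe in epoch $s$, with $H=N_s$. Put $\Phi=(1-z)^d$ and $D=1-P\Phi$. For $H|\lambda|\le1$ we have $|P|\le P(1)\le CH^d$, and so $|D|\le C$. For $H|\lambda|>1$, summation by parts gives

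$$|D|=\Big|\Phi\sum_{i\ge H}a_iz^i\Big|\le2a_H|1-z|^{d-1}\le C(H|\lambda|)^{d-1},$$

and so $|P|=|1-D|/|\Phi|\le C|\lambda|^{-d}$. In both ranges, $|PD|\le CH^d/(1+H|\lambda|)$. Since $|J_H|/H\le C/(1+H|\lambda|)$, the same bound holds for $P(1)^2|J_H/H|^2|\Phi|$.

It follows from (3.1) that $h\bar\Phi=J_mP+G$, where

$$\|G\|^2\le Cm^2H^{2d-1}\le Cw_s(m)/L_s. \tag{3.8}$$

The last step uses (i) when $d=1/2$, and uses $m\le\min(w_s(m),M_s)$ when $d<1/2$. We also have

$$\|(1-z)J_mP\|^2\le C\big(1+w_s(m)/L_s\big). \tag{3.9}$$

Indeed, for $d<1/2$ the left side equals $\|(1-z^m)P\|^2\le4\sum a_i^2<\infty$. For $d=1/2$ it is at most $4m$, because $|(1-z)P|\le2$.

Now take a list, which has at most $2kr$ slots. Shift the functions $J_mP$ and $G$ of each slot to the position of that slot, and call their sums $F_0$ and $G_0$. The variance of the error is $\|g^{1/2}(F_0+G_0)\|^2$.

The summands of $F_0$ involve disjoint sets of powers of $z$, even after multiplication by $1-z$. Since $g\le1+C|1-z|^2$, (3.9) gives

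$$\|g^{1/2}F_0\|^2\le W+C\big(r+W/L_{r/2}\big).$$

By (3.8) and the Cauchy–Schwarz inequality, $\|g^{1/2}G_0\|^2\le CrW/L_{r/2}$. As $W\ge r^3$, the variance is at most $(1+O(r^{-2}))W$.

(iii) There are at most $(M_r+1)^{2kr}=\exp(O(r^{3/2}))$ lists, and each has a centered normal error. By (ii), the probability that some error is at least $(2yW)^{1/2}$ in absolute value is at most

$$\exp\{Cr^{3/2}-y/(1+1/r)\}.$$

Taking $y=b_r/(2r)$ gives the bound for $\mathcal E_r$. Taking $y=b_r$ gives the bound for $\mathcal G_r$, since $\log N_{r+2}=(1+O(r^{-1/2}))L_r$ while $b_r=(1+r^{-1/4})L_r$. ∎

## 4. Schedules and Allocation Rules for Special Spectra

The following examples complete the proofs of Theorems 1 and 2. Each bounds $ET_n(j)$ for every $\theta$ and every inferior $\Pi_j$, so each rule is uniformly good. In the first three examples $r_0$ is enlarged if necessary, still depending only on $k$ and $d$. We call a scheduled probe *accurate* if the condition on $\hat\Delta_s$ in (3.5) holds.

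**Example 1.** Let $0<d<1/2$. Let $y$ attain the minimum defining $\beta$, and put $q=1+y^p$. Give each population the initial credit $b_{r_0-1}q^U$, where $U$ is uniform on $[0,1]$. The schedule sets $B'=qB$ and takes the least $m$ with

$$w_r(m)\ge2(1+\epsilon_r)(B'-B)/\hat\Delta_r^2. \tag{4.1}$$

Since $w_r(m)\ge m$ and $b_r/b_{r-1}\to1$, the conditions (3.4) hold.

By Lemma 2(i) and (2.7), an accurate probe in epoch $s$ has

$$m\le(1+o(1))\Big(\frac{2(B'-B)}{\kappa\Delta_j^2}\Big)^{1/p}, \tag{4.2}$$

where the $o(1)$ is nonrandom and tends to zero as $s\to\infty$. Here $(B'-B)^{1/p}=yB^{1/p}$.

The successive credits are $B_i=b_{r_0-1}q^{i+U}$, $i\ge0$. Only those below $b_r$ lead to a probe by epoch $r$, and

$$E\sum_{i:B_i<b_r}B_i^{1/p}\le\frac1{\log q}\int_{-\infty}^{\log b_r}e^{u/p}\,du=\frac{p\,b_r^{1/p}}{\log q}.$$

Since $py/\log q=\beta$ and $b_r\sim\log n$, Theorem 4 gives

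$$ET_n(j)\le(\beta+o(1))\Big(\frac{2\log n}{\kappa\Delta_j^2}\Big)^{1/p}.$$

Thus (1.5) is attained.

**Example 2.** Again let $0<d<1/2$. Take the initial credit $b_{r_0-1}$, set $B'=rB$, and choose $m$ by (4.1). Then (3.4) and (4.2) still hold, and the credits are nonrandom.

The ratios of successive credits tend to infinity, so the sum of the bounds (4.2) is asymptotic to its last term. If $B$ is the credit at the end of the epoch containing $n$, Theorem 4 therefore gives

$$ET_n(j)\le(1+o(1))\big(2B/(\kappa\Delta_j^2)\big)^{1/p}.$$

In epoch $r$ we always have $B\le rb_r$, so the rule is uniformly good.

Now let $n=N_r$, where $r$ runs through the epochs in which a probe is scheduled. Then $n$ is the last stage of epoch $r-1$, and $B<b_r\sim\log n$. Hence (1.6) is attained along this sequence of horizons, which does not depend on $\theta$.

**Example 3.** Let $d=1/2$, and take the initial credit $b_{r_0-1}$. Put $\hat x=\hat\Delta_r^2/(2\pi)$. Let $m$ be the least integer attaining the minimum in $\Lambda(\hat x)$, and define $B'$ by equality in the last condition of (3.4). Provided that $m\le M_r$, Lemma 2(i) gives, uniformly in $B$ and $\hat\Delta_r$,

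$$B'/B=1+(1+o(1))\,\hat xm^2. \tag{4.3}$$

The function $y/\log(1+y^2)$ decreases on $(0,1]$ and increases on $[3,\infty)$. Comparing $m$ with $2m$ and with $m-1$ shows that

$$1/2\le m\hat x^{1/2}\le3+\hat x^{1/2}.$$

Hence $m\le Cr\le M_r$, and $6/5\le B'/B\le Cr^2$ for large $r$. This verifies (3.4).

By (4.3) and the continuity of $\Lambda$, an accurate probe satisfies

$$m=\Lambda(\hat x)\log(1+\hat xm^2)\le(1+o(1))\,\Lambda\big(\Delta_j^2/(2\pi)\big)\log(B'/B).$$

Up to epoch $r$, the terms $\log(B'/B)$ sum to at most $\log(r^3b_r)\sim\log\log n$. Theorem 4 gives

$$ET_n(j)\le\big\{\Lambda\big(\Delta_j^2/(2\pi)\big)+o(1)\big\}\log\log n.$$

Thus (1.7) is attained, and the ratio converges.

**Example 4.** Suppose that either (1.4) holds with $d>1/2$, or $f(\lambda)=\exp(-|\lambda|^{-1/2})$. Single observations now suffice, and a simpler rule can be used.

For an integer $H\ge1$, put $u_t=\binom{2H}{H+t}\big/\binom{2H}{H}$ for $|t|\le H$, and $u_t=0$ otherwise. Define

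$$h_t=u_t-u_{t-2H-1}\qquad(-H\le t\le3H+1).$$

Then $h_0=1$ and $\sum h_t=0$. Moreover,

$$\Big|\sum_tu_te^{it\lambda}\Big|=4^H\binom{2H}{H}^{-1}\cos^{2H}(\lambda/2)\le2H^{1/2}e^{-H\lambda^2/4}.$$

The variance $v(H)$ of $\sum h_t\xi_t$ therefore satisfies

$$v(H)\le\frac{16H}{2\pi}\int_{-\pi}^{\pi}e^{-H\lambda^2/2}f(\lambda)\,d\lambda.$$

In the first case $v(H)\le CH^{1/2-d}$, and we take $(s,a)=(1,(2d-1)/4)$. In the second case, splitting the integral at $|\lambda|=H^{-2/5}$ gives $v(H)\le16H\exp(-H^{1/5}/2)$, and we take $(s,a)=(2,1/6)$.

Define new epochs by $N_{r+1}=\lceil\exp_s(N_r^a)\rceil$, with $N_1$ large. In both cases,

$$v(N_r)\log N_{r+1}\to0. \tag{4.4}$$

Epoch $r$ begins with $k$ slots, each labelled $-H,\dots,3H+1$ with $H=N_r$. In the $j$th slot, sample $\Pi_j$ at position 0 and the leader elsewhere. At the end of the slot, make $\Pi_j$ the leader if $\sum h_tx_t>0$. Outside the slots, sample the leader, which is $\Pi_1$ initially.

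If the leader during the slot is $\Pi_l$, then $\sum h_tx_t=\theta_j-\theta_l+\sum h_t\xi_t$. Let $\delta_0$ be the least nonzero value of $|\theta_i-\theta_j|$. Call epoch $r$ *faulty* if $|\sum h_t\xi_t|\ge\delta_0$ in one of its slots. By (4.4), for large $r$ this has probability at most

$$2k\exp\{-\delta_0^2/(2v(N_r))\}\le N_{r+1}^{-2}.$$

After the slots of an epoch that is not faulty, the leader is a best population. The number of observations from an inferior $\Pi_j$ in epoch $r$ is therefore

- exactly 1 if neither epoch $r-1$ nor epoch $r$ is faulty;
- at most $k(4N_r+2)$ if only epoch $r-1$ is faulty;
- at most $N_{r+1}$ if epoch $r$ is faulty.

Its expectation is at most $1+C/N_r$, and $\sum_r1/N_r<\infty$. By (2.5), at most $s^{-1}\log^*n+O(1)$ epochs begin by stage $n$. Hence

$$ET_n(j)\le s^{-1}\log^*n+O(1).$$

This attains (1.8) when $s=1$ and (1.9) when $s=2$, which completes the proofs of Theorems 1 and 2.
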